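# CONJUGATES AND LEGENDRE TRANSFORMS OF FUNCTIONS OF ARBITRARY SIGNATURE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The classical Legendre transformation accepts a Hessian of any signature, but it needs second derivatives. Fenchel's conjugacy **(7)** needs no derivatives, but it is confined to convex functions. Rockafellar **(16)** found the conditions under which the two coincide and are symmetric. Here we determine when the Legendre correspondence is well-defined and symmetric, assuming neither smoothness nor convexity. The functions considered are locally Lipschitz and have a proper subdifferential, which is a steepness condition at the boundary of the domain.

The transform of such a function turns out to be single-valued if and only if the function has a *signature* and has *multiplicity* one. Signature is a local property, defined without derivatives, whose first case is convexity. Under these conditions the transform is an involution which preserves the signature and inverts the subdifferential. When both domains are $R^n$, it is given by a formula whose first case is Fenchel's supremum. For $C^2$ functions of signature one we also obtain a criterion involving only the growth of the function. One consequence is that no bounded $C^2$ function on $R^3$ has a nowhere vanishing Hessian determinant.

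**2. Statement of results.** We use Čech cohomology with coefficients in $Z/2$, and $H_c$ denotes cohomology with compact supports. Let $f$ be continuous on an open set $U$ in $R^n$, and let $0\le k\le n$. We call $f$ *$k$-convex* if

$$\tilde H^j(\{x\in K\mid f(x)\le\varphi(x)\})=0\qquad\text{for all } j\ge k \tag{2.1}$$

whenever $K\subset U$ is compact and convex and $\varphi$ is a continuous concave function on $K$. We say that $f$ has *signature $k$* if $f$ is $k$-convex and $-f$ is $(n-k)$-convex.

PROPOSITION. (a) *Signature $0$ means convexity on every convex subset of $U$.*

(b) *The property of being $k$-convex is local, and it passes to locally uniform limits.*

(c) *A continuous function which is convex in $n-k$ of the variables is $k$-convex.*

(d) *A $C^2$ function with Hessian eigenvalues $\lambda_1\le\dots\le\lambda_n$ has signature $k$ if and only if $\lambda_k\le0\le\lambda_{k+1}$ everywhere (with $\lambda_0=-\infty$, $\lambda_{n+1}=+\infty$).*

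Next we need a subdifferential that detects saddle points. For functions $\alpha\le\beta$, the set

$$[\alpha,\beta]_f=\{x\in U\mid \alpha(x)<f(x)\le\beta(x)\}$$

is called a *window*. A space is *null* if all its groups $H_c^j$ vanish. A *lens* is a pair $\alpha\le\beta$ of smooth functions on $R^n$ such that $\beta-\alpha$ has compact support $S\subset U$. Its *jets* are the triples $(x,\varphi(x),\nabla\varphi(x))$, where $x\in S$ and $\varphi$ is a convex combination of $\alpha$ and $\beta$.

We declare that $p\notin\partial f(x)$ if every lens with jets sufficiently near $(x,f(x),p)$ has a null window. This is Vichery's homological subdifferential **(19)**, reworded by means of the lenses of **(9)**. Only the definition just given will be used. It yields the gradient for $C^1$ functions and the usual subdifferential for convex ones (Lemma 2).

Now let $U$ and $V$ be non-empty connected open sets, and let $f$ be locally Lipschitz on $U$. We say that $\partial f$ is *proper from $U$ to $V$* if all its values lie in $V$ and $(\partial f)^{-1}(C)$ is compact for every compact $C\subset V$. The *Legendre values* of $f$ at $p$ are the numbers

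$$\langle x,p\rangle-f(x)\qquad\text{with } p\in\partial f(x). \tag{2.2}$$

Suppose also that $f$ has signature $k$. By a *cut-off* we mean a smooth function with compact support and values in $[0,1]$. Given $p\in V$ and $t\in R$, put $\ell_{p,t}(x)=\langle x,p\rangle+t$, and take a cut-off $\theta$ in $U$ equal to 1 near $(\partial f)^{-1}(p)$. For small $\varepsilon>0$, the number

$$\mu(p,t)=\dim H_c^k\big([\ell_{p,t}-\varepsilon\theta,\ \ell_{p,t}+\varepsilon\theta]_f\big)$$

will be seen not to depend on $\theta$ or $\varepsilon$. The sum $m=\sum_t\mu(p,t)\le\infty$ is the *multiplicity* of $f$. By Theorem 2 it does not depend on $p$.

THEOREM 1. *Let $f$ be locally Lipschitz, with $\partial f$ proper from $U$ to $V$. The following are equivalent.*

(a) *$f$ has at most one Legendre value at each $p\in V$.*

(b) *$f$ has signature $k$ for some $k$, and its multiplicity is one.*

*In that case $f$ has exactly one Legendre value $f^*(p)$ at each $p\in V$. The function $f^*$ is locally Lipschitz, and*

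$$x\in\partial f^*(p)\quad\text{if and only if}\quad p\in\partial f(x). \tag{2.3}$$

*Moreover, $\partial f^*$ is proper from $V$ to $U$, $f^*$ has signature $k$ and multiplicity one, and $f^{**}=f$.*

THEOREM 2. *Let $f$ be locally Lipschitz and of signature $k$, with $\partial f$ proper from $U$ to $V$. Then $m$ is the same for all $p\in V$. Each set $(\partial f)^{-1}(p)$ is non-empty, has at most $m$ components, and carries at most $m$ Legendre values. If one of these sets consists of $r$ points, near each of which $f$ is $C^2$ with non-singular Hessian, then $m=r$.*

Thus, for a function with a signature, a single non-degenerate fibre consisting of one point makes the whole transform well-defined.

Two further consequences hold under the conditions of Theorem 1. By (2.3) and Lemma 2, $f^*$ is $C^1$ if and only if the sets $\partial f(x)$ are pairwise disjoint. This is the counterpart of the duality between differentiability and strict convexity in **(16)**. Also, if some $f-\langle\cdot,p\rangle$ has a strict local minimum, then $-f$ is not $(n-1)$-convex, so $f$ is locally convex everywhere. This is a non-smooth form of Ball's theorem **(2)**.

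THEOREM 3. *Let $f$ satisfy the conditions of Theorem 1 with $U=V=R^n$. The open set $\{x\mid f(x)<\langle x,p\rangle-s\}$ has the mod 2 homology of a point when $s<f^*(p)$, and that of the sphere $S^{k-1}$ when $s\ge f^*(p)$. Hence*

$$f^*(p)=\min\big\{s\ \big|\ \tilde H_{k-1}(\{x\mid f(x)<\langle x,p\rangle-s\})\ne0\big\}. \tag{2.4}$$

Since $S^{-1}$ is empty, (2.4) is Fenchel's formula when $k=0$. When $k=1$, it says that $-f^*(p)$ is the mountain-pass level of $f-\langle\cdot,p\rangle$.

Theorem 1 covers convex functions of Legendre type, finite convex functions of superlinear growth, and all $C^1$ functions with one-to-one gradient on a connected open set. It does not cover the whole of Fenchel's theory, in which the value $+\infty$ is allowed and $\partial f$ need not be proper.

Conjugacy without convexity has been approached in several ways. Rockafellar **(15)** treated functions convex in one fixed group of variables and concave in the others. Ekeland **(6)** allowed the transform of a smooth function to be multiple-valued, and Penot **(14)** studied functions for which it is assumed single-valued. For $C^1$ functions with one-to-one gradient, Guerra and Tione **(8)** showed that the critical groups are constant, and the differentiability of $f^*$ can be extracted from **(11)**. Tamarkin **(18)** constructed an invertible Fourier transform of sheaves, which Vichery **(19)** proposed as an extended Legendre transform. Lemma 5 below is a local version of its inversion formula. What Theorem 1 adds is an intrinsic description of the functions, smooth or not, whose transform is again a function, together with the symmetry of that class.

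Theorem 3 of **(16)** deduces global invertibility of the gradient from the growth of a convex function. Our last result goes in the same direction for signature one. It assumes no properness.

THEOREM 4. *Let $h$ be a $C^2$ function on $R^n$, $n\ge2$, with $\lambda_1\le0\le\lambda_2$ everywhere.*

(a) *If $h(x)=o(|x|^{1/2})$ at infinity, the Hessian of $h$ is singular everywhere.*

(b) *If $h(x)=Q(x)+o(|x|^{1/2})$, where $Q$ is a non-singular quadratic form with exactly one negative eigenvalue, then $\nabla h$ is one-to-one on the set where the Hessian is non-singular.*

For $n=2$, part (a) holds with $o(|x|)$, by Bernstein's theorem **(3; 10; 13)**. We have not been able to reach that rate for $n\ge3$, or to treat the middle signatures. If the Hessian of a $C^2$ function $h$ on $R^3$ is nowhere singular, then $h$ or $-h$ is strictly convex or has signature one. Hence $h$ cannot be $o(|x|^{1/2})$.

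**3. Proofs.** All spaces below are locally closed subsets of Euclidean spaces. Besides the Künneth formula, we use the following standard facts **(4; 12; 17)**.

(H1) If $A$ is closed in $X$, there is an exact sequence
$$\cdots\to H_c^j(X\setminus A)\to H_c^j(X)\to H_c^j(A)\to H_c^{j+1}(X\setminus A)\to\cdots.$$
For a compact pair, $H^j(X,A)=H^j_c(X\setminus A)$.

(H2) $H_c$ of an increasing union of open subsets is the direct limit of their groups. The cohomology of a compact pair is the direct limit over any sequence of compact pairs decreasing to it, and also over its open neighbourhoods.

(H3) If all fibres of a continuous map $X\to R^d$ are null, then $X$ is null. If the fibres have $H_c$ only in degrees from $a$ to $b$, then $X$ has $H_c$ only in degrees from $a$ to $b+d$.

(H4) For open sets $O'\subset O\subset R^n$, we have $H_c^j(O\setminus O')\cong H_{n-j}(O,O')$.

A half-open interval is null. The difference of two nested convex sets in $R^n$ has $H_c$ only in degree $0$ if both are compact, and only in degree $n$ if both are open. Condition (2.1) says that $H^j_c(K\cap\{f>\varphi\})=0$ for $j>k$. If $\alpha\le\gamma\le\beta$, then $[\gamma,\beta]_f$ is open in $[\alpha,\beta]_f$ with complement $[\alpha,\gamma]_f$, so (H1) applies whenever a window is cut in two.

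*Lenses.* In Lemmas 1–4, $f$ is any continuous function on $U$.

LEMMA 1. *For every lens, $H_c^{n-j}([-\beta,-\alpha]_{-f})$ is a direct limit, as $\varepsilon\downarrow0$, of the duals of the spaces $H_c^j([\alpha-\varepsilon,\beta-\varepsilon]_f)$.*

*Proof.* Let $O_\varepsilon$ and $O'_\varepsilon$ be the parts of the open $\varepsilon$-neighbourhood of $S$ where $f>\alpha-\varepsilon$ and $f>\beta-\varepsilon$, respectively. By (H4), $H^{n-j}(O_\varepsilon,O'_\varepsilon)$ is dual to $H_c^j([\alpha-\varepsilon,\beta-\varepsilon]_f)$. These pairs form a base of neighbourhoods of the compact pair $(S\cap\{f\ge\alpha\},\,S\cap\{f\ge\beta\})$, whose difference is $[-\beta,-\alpha]_{-f}$. Now apply (H2). ∎

LEMMA 2. *The graph of $\partial f$ is closed in $U\times R^n$, and $\partial(-f)=-\partial f$. The set $\partial f(x)$ contains all Fréchet subgradients and supergradients at $x$. If $f$ is locally Lipschitz, the convex hull of $\partial f(x)$ is Clarke's generalized gradient.*

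*Proof.* Closedness is clear from the definition, and the symmetry follows from Lemma 1.

Let $p$ be a supergradient at $x_0$, and let $\ell$ be affine with gradient $p$ and $\ell(x_0)=f(x_0)$. Given $\rho>0$, we have $f<\ell+\rho r$ on the ball $B(x_0,r)$ for small $r$. Take a cut-off $\chi$ in the unit ball with $\chi(0)=1$, and put
$$\beta=\ell+\rho r,\qquad \alpha=\beta-2\rho r\,\chi((\cdot-x_0)/r).$$
The window is open and contains $x_0$, so its $H_c^n$ is not zero. The jets are near $(x_0,f(x_0),p)$. Hence $p\in\partial f(x_0)$. Subgradients are handled by symmetry.

Suppose that $p$ is not in Clarke's gradient at $x_0$. Then, near $x_0$, the function $f-\langle\cdot,p\rangle$ increases at a fixed positive rate in some direction $e$ **(5)**. Take a lens with jets near $(x_0,f(x_0),p)$ and a line parallel to $e$. On each maximal interval of this line where $\alpha<\beta$, the functions $f-\alpha$ and $f-\beta$ increase strictly, and they agree at the ends. So the window meets that interval in a half-open interval or not at all. By (H3) the window is null, and $p\notin\partial f(x_0)$. Finally, Clarke's gradient is the convex hull of the limits of ordinary gradients, and these limits belong to $\partial f(x_0)$. ∎

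Call a jet $(x,t,p)$ *critical* if $t=f(x)$ and $p\in\partial f(x)$. The critical jets form a closed set. Every other jet has a neighbourhood such that lenses with jets in it have null windows. The next lemma uses the method of small bumps of Andreotti and Grauert **(1)**.

LEMMA 3. *Let $\alpha\le\beta$ be smooth, and put $\varphi_s=\alpha+s(\beta-\alpha)$ for $0\le s\le1$. Suppose that*
$$C=\{x\in U\cap\operatorname{supp}(\beta-\alpha)\mid\alpha(x)\le f(x)\le\beta(x)\}$$
*is compact. Fix $j$. Suppose that, whenever the jet of $\varphi_s$ at $x\in C$ is critical, there is an $r>0$ with this property: $H^j_c([\alpha',\beta']_f)=0$ for every lens supported in $B(x,r)$ whose functions are within $r$ of $\varphi_s$ in $C^2(B(x,r))$. Then $H_c^j([\alpha,\beta]_f)=0$.*

*In particular, a lens without critical jets has a null window.*

*Proof.* Such an $r$ exists at the non-critical jets too. By compactness, there are finitely many triples $(x,s,r)$ and a $\delta>0$ with the following property. For each $(y,s')\in C\times[0,1]$, one of the triples has $B(y,\delta)\subset B(x,r)$ and has $\varphi_{s'}$ within $r/2$ of $\varphi_s$ in $C^2(B(x,r))$.

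Take a smooth partition of unity $\theta_0,\dots,\theta_q$, where $\theta_0=0$ near $C$ and each other $\theta_i$ is supported in a ball of radius $\delta$ about a point of $C$. Pass from $\alpha$ to $\beta$ by adding the functions $(\beta-\alpha)\theta_i/M$, $i=0,\dots,q$, in turn, $M$ times over. The steps with $i=0$ have empty windows. When $M$ is large, the windows of the other steps have $H^j_c=0$ by hypothesis. The result follows from (H1). ∎

Call a lens *concave* if both its functions are concave on a closed ball in $U$ containing $S$ in its interior.

LEMMA 4. (a) *$f$ is $k$-convex if and only if every concave lens with jets sufficiently near a given critical jet has $H^j_c([\alpha,\beta]_f)=0$ for $j>k$, whatever the critical jet.*

(b) *If $f$ is $k$-convex, the same groups vanish for every lens whose functions are concave near each point at which the lens has a critical jet.*

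*Proof.* Let $f$ be $k$-convex, and let a lens be concave on the ball $B$. The exact sequence of the triple $(B,\,B\cap\{f\le\beta\},\,B\cap\{f\le\alpha\})$ gives the vanishing in (a).

Conversely, let $K$ and $\varphi$ be as in (2.1), and let $K'\subset U$ be a compact neighbourhood of $K$. The concave functions $\psi_i(x)=\max_{y\in K}(\varphi(y)-i|x-y|)$ decrease to $\varphi$ on $K$ and to $-\infty$ elsewhere. Choose smooth $\varphi_i$ with negative definite Hessian such that $2^{-i}<\varphi_i-\psi_i<2^{1-i}$ on $K'$. Choose $T>0$ with $f<\varphi+T$ on $K$. The compact pairs
$$(K'\cap\{f\le\varphi_i+T\},\ K'\cap\{f\le\varphi_i\})$$
decrease to $(K,K\cap\{f\le\varphi\})$, and for large $i$ they lie in the interior of $K'$. Lemma 3, applied in that interior, shows that their cohomology vanishes above degree $k$. Now use (H2).

For (b), add $\varepsilon(R^2-|x|^2)$ to both functions, where $S\subset B(0,R)$. For small $\varepsilon>0$, the new functions have negative definite Hessians wherever the new lens has a critical jet. Apply (a) and Lemma 3, and let $\varepsilon\downarrow0$ using (H2). ∎

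*Proof of the Proposition.* Every continuous function is $n$-convex, and convex functions are $0$-convex. Taking $K$ to be a segment and $\varphi$ affine shows that $0$-convex functions are convex. This proves (a).

Locality follows from Lemma 4(a). A uniformly convergent sequence on $K$ can be made increasing by passing to a subsequence and subtracting small constants. Then (H2) gives the rest of (b).

For (c), project $K\cap\{f>\varphi\}$ to the remaining $k$ variables. The fibres are differences of compact convex sets, so (H3) applies.

If $\lambda_{k+1}\ge0$, then $f+\varepsilon|x|^2$ is locally convex in $n-k$ suitable linear coordinates, so $f$ is $k$-convex by (b) and (c). If $\lambda_{k+1}<0$ at a point, take $K$ to be a small $(k+1)$-dimensional disc on which the Hessian is negative definite, and $\varphi$ slightly below the tangent plane at its centre. Then $K\cap\{f>\varphi\}$ is a non-empty open subset of the open disc, and (2.1) fails. The same reasoning for $-f$ gives (d). ∎

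*Localization.* From now on $f$ is locally Lipschitz and $\partial f$ is proper from $U$ to $V$. Call an affine function *tangent* if its jet at some point is critical. Thus $\ell_{p,t}$ is tangent exactly when $-t$ is a Legendre value at $p$. By properness, these pairs $(p,t)$ form a closed subset of $V\times R$, and $t$ is bounded when $p$ stays in a compact set.

Fix $\ell_0=\ell_{p_0,t_0}$ with $p_0\in V$. Take $\delta>0$ with $\bar B(p_0,\delta)\subset V$, and let $D$ be the compact inverse image of this ball under $\partial f$. Let $\theta$ be a cut-off in $U$ equal to 1 near $D$, and let $N=\{\theta>0\}$. For affine $\ell$, put
$$\tilde\ell=\ell_0+\theta(\ell-\ell_0),\qquad\text{and on } N\text{ put}\qquad\tilde f=\ell_0+(f-\ell_0)/\theta .$$
Call $\ell$ *admissible* if $\nabla\ell$ and all values of $\nabla\tilde\ell$ lie in $B(p_0,\delta)$. The admissible functions form an open convex neighbourhood of $\ell_0$. If $\ell$ and $\ell'$ are admissible and $\ell\le\ell'$ on $N$, put

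$$W(\ell,\ell')=[\tilde\ell,\tilde\ell']_f=\{x\in N\mid\ell(x)<\tilde f(x)\le\ell'(x)\}. \tag{3.1}$$

These windows have three properties.

(W1) *$W(\ell,\ell')$ is null if no convex combination of $\ell$ and $\ell'$ is tangent.*

Indeed, any critical jet of the lens $(\tilde\ell,\tilde\ell')$ lies over $D$, and near $D$ this lens is $(\ell,\ell')$. So Lemma 3 applies.

(W2) *If $f$ has signature $k$, then $W(\ell,\ell')$ has $H_c$ only in degree $k$.*

Lemma 4(b) excludes the higher degrees. It also shows that the windows $[-\tilde\ell'-\varepsilon,-\tilde\ell-\varepsilon]_{-f}$ have no $H_c$ above degree $n-k$. By Lemma 1, this excludes the lower degrees.

(W3) *Let $\ell=\ell_{p,t}$ be admissible, and let $\theta_1$ be a cut-off in $U$ equal to 1 near $(\partial f)^{-1}(p)$. For small $\varepsilon>0$,*
$$H_c([\ell-\varepsilon\theta_1,\ell+\varepsilon\theta_1]_f)\cong H_c(W(\ell-\varepsilon,\ell+\varepsilon)).$$

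To see this, take a third such cut-off $\theta_2$, supported where $\theta=\theta_1=1$. The lenses $(\ell+\varepsilon\theta_2,\ell+\varepsilon\theta_1)$ and $(\tilde\ell+\varepsilon\theta_2,\tilde\ell+\varepsilon\theta)$ are supported in a fixed compact set missing $(\partial f)^{-1}(p)$. There neither $\ell$ nor $\tilde\ell$ has a critical jet. So for small $\varepsilon$ their windows are null, and the same holds for the two corresponding lenses below. Both sides of (W3) therefore equal $H_c([\ell-\varepsilon\theta_2,\ell+\varepsilon\theta_2]_f)$.

The next lemma recovers the small windows of $f$ from the windows (3.1).

LEMMA 5. *Let $\ell_0$ be tangent at $x_0$, and let $G$ be a neighbourhood of $(p_0,t_0)$. There is a cut-off $\omega(p)$ with the following property. For a lens $(\alpha,\beta)$ with jets sufficiently near $(x_0,f(x_0),p_0)$, put*
$$b(y,p)=\beta(y)-\langle y,p\rangle,\qquad a(y,p)=b(y,p)-\omega(p)(\beta(y)-\alpha(y)),$$
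$$Z=\{(x,y,p)\in N\times R^{2n}\mid a(y,p)<\tilde f(x)-\langle x,p\rangle\le b(y,p)\}.$$
*Then $(p,a)$ and $(p,b)$ lie in $G$ whenever $a<b$, and*
$$H_c^j([\alpha,\beta]_f)\cong H_c^{j+n}(Z).$$
*The isomorphism commutes with the open inclusions obtained by lowering $\alpha$.*

*Proof.* Take $\omega=1$ near $p_0$, with support so small that the first assertion holds. Let $Z_1$ be defined like $Z$ with $\omega\equiv1$, that is, by
$$\alpha(y)<\tilde f(x)-\langle x-y,p\rangle\le\beta(y).$$
Over a point $(x,y)$ with $x\ne y$, the fibre of $Z_1$ is empty or a half-open slab, so it is null. Since $\tilde f=f$ near $x_0$, the closed part where $x=y$ is $[\alpha,\beta]_f\times R^n$. Hence $H_c^{j+n}(Z_1)\cong H_c^j([\alpha,\beta]_f)$.

The set $Z$ is open in $Z_1$. The fibre of $Z_1\setminus Z$ over $(x,p)$ is the window, for the lens $(\alpha,\beta-\omega(p)(\beta-\alpha))$, of an affine function of $y$ with gradient $p$. It is empty if $\omega(p)=1$. Otherwise $p$ is bounded away from $p_0$, so this lens has no critical jet and the fibre is null. Thus $H_c(Z)\cong H_c(Z_1)$. All the maps used are natural for open inclusions. ∎

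*Proof of Theorem 2, except for its last sentence.* By (W2) and (H1), the number $\nu(\ell,\ell')=\dim H_c^k(W(\ell,\ell'))$ is additive when a window is cut in two. Therefore $\nu(\ell-\varepsilon,\ell+\varepsilon)$ is monotone in $\varepsilon$, and constant for small $\varepsilon$. By (W3), $\mu$ is well-defined and equals this constant. Additivity and the compactness of $[a,b]$ give

$$\sum_{a<t<b}\mu(p,t)\ \le\ \nu(\ell_{p,a},\ell_{p,b})\ \le\sum_{a\le t\le b}\mu(p,t). \tag{3.2}$$

We claim that $\mu(p_0,t_0)>0$ if and only if $\ell_0$ is tangent. One direction is (W1). Suppose that $\ell_0$ is tangent at $x_0$ but $\mu(p_0,t_0)=0$. By additivity, $W(\ell,\ell')$ is null for all $\ell\le\ell'$ near $\ell_0$. In Lemma 5, with $G$ small, the fibres of $Z$ over $(y,p)$ are then null. So every lens with jets near $(x_0,f(x_0),p_0)$ has a null window, contrary to $p_0\in\partial f(x_0)$.

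Next take $\varepsilon$ so small that $\nu(\ell_0-3\varepsilon,\ell_0+3\varepsilon)=\mu(p_0,t_0)$. When $p$ is near $p_0$, additivity and (3.2) give
$$\nu(\ell_0-\varepsilon/2,\ell_0+\varepsilon/2)\ \le\sum_{|t-t_0|<2\varepsilon}\mu(p,t)\ \le\ \nu(\ell_0-3\varepsilon,\ell_0+3\varepsilon).$$
So the sum equals $\mu(p_0,t_0)$. Hence $m$ is a lower semi-continuous function of $p$. If $m$ is finite at $p_0$, there are finitely many Legendre values at $p_0$, and all Legendre values at nearby points are close to them. Thus $m$ is constant near $p_0$.

For each integer $i$, the set where $m=i$ is therefore open and closed, and $m$ is constant on $V$. It is positive, because $f$ is differentiable somewhere. So each $p$ has at least one Legendre value and at most $m$.

Finally, let $(\partial f)^{-1}(p_0)$ be a disjoint union of $r$ non-empty compact sets, with disjoint open neighbourhoods $U_i$. The proof of the claim used properness only through the compactness of $D$, so for small $\delta$ it applies to each restriction $f|U_i$. Taking $\theta$ to be a sum of cut-offs in the $U_i$, we see that each piece contributes at least 1 to $m$. Hence $r\le m$. ∎

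*Proof of Theorem 1.* By what has just been shown, (b) implies (a). Assume (a). On the range $V_0$ of $\partial f$, which is closed in $V$, let $g$ be the negative of the Legendre value. It is continuous on $V_0$.

*Step 1.* Let $p_0\in V_0$ and $t_0=g(p_0)$. Choose $\varepsilon$ so that $\ell_\pm=\ell_0\pm2\varepsilon$ are admissible, and put
$$I=[t_0-\varepsilon,t_0+\varepsilon],\qquad E=H_c(W(\ell_-,\ell_+)).$$
Take a ball $P$ about $p_0$ so small that the following hold for $p\in P$. The functions $\ell_{p,t}$, $t\in I$, are admissible and lie between $\ell_-$ and $\ell_+$ on $N$. No tangent function lies on the segment from $\ell_{p,t_0+\varepsilon}$ to $\ell_+$, or on the segment from $\ell_-$ to $\ell_{p,t_0-\varepsilon}$. If $p\in V_0$, then $g(p)$ is interior to $I$.

For $(p,t)\in P\times I$, property (W1) gives

$$\begin{aligned}&W(\ell_-,\ell_{p,t})\ \text{ is null if } p\notin V_0 \text{ or } t<g(p),\\ &W(\ell_{p,t},\ell_+)\ \text{ is null if } p\notin V_0 \text{ or } t\ge g(p).\end{aligned} \tag{3.3}$$

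The case $t=g(p)$ is obtained from (H2). Thus, for $a\le b$ in $I$, the window $W(\ell_{p,a},\ell_{p,b})$ has cohomology $E$ if $p\in V_0$ and $a<g(p)\le b$, and it is null otherwise.

If $E$ were zero, Lemma 5 would contradict the tangency of $\ell_0$, as before. So $E\ne0$, and (3.3) forces $P\subset V_0$. Hence $V_0=V$.

Let $L=\sup_N|x|$. Suppose that $p,q\in P$ and $t=g(p)+L|p-q|<g(q)$. Then $\ell_{p,g(p)}\le\ell_{q,t}$ on $N$. The restriction isomorphism $E\to H_c(W(\ell_-,\ell_{p,g(p)}))$ would factor through $H_c(W(\ell_-,\ell_{q,t}))=0$, which is impossible. Therefore $g$ is Lipschitz on $P$.

*Step 2.* Let $p(z)\in P$ and $a(z)<b(z)$ in $I$ depend continuously on a point $z$ of a space $T$. Put
$$Y=\{(x,z)\mid x\in W(\ell_{p,a},\ell_{p,b})\},\qquad T_0=\{z\mid a<g(p)\le b\}.$$
We claim that

$$H_c(Y)\cong E\otimes H_c(T_0), \tag{3.4}$$

naturally for the open inclusions obtained by lowering $a$.

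Remove from $Y$ the closed part where $g(p)\le a$, and then the open part where $g(p)>b$. What remains lies over $T_0$. Adjoin to it the closed piece with fibres $W(\ell_-,\ell_{p,a})$, and then the open piece with fibres $W(\ell_{p,b},\ell_+)$. The result is $W(\ell_-,\ell_+)\times T_0$. By (3.3) and (H3), each of the four pieces is null. So (3.4) follows from (H1) and the Künneth formula, and each of these isomorphisms is natural.

*Step 3.* By (W3) and Step 1, the graded space $E$ is locally constant as a function of $p_0$, hence constant on $V$. To compute it, take a point $x_0$ where $f$ is differentiable, and let $p_0=\nabla f(x_0)$. Given a small $\rho>0$, choose a small $r$ such that $|f-\ell_0|<\rho r$ on $B(x_0,r)$.

Let $\chi_1$ be a cut-off in $B(x_0,r/2)$ with $\chi_1(x_0)=1$, and let $\chi_2$ be a cut-off in $B(x_0,r)$ equal to 1 on $B(x_0,r/2)$. Take both with gradient $O(1/r)$. Put $\beta=\ell_0+\rho r$ and $\alpha_i=\beta-2\rho r\chi_i$. The windows $O_i=[\alpha_i,\beta]_f$ are open, and
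$$\emptyset\ne O_1\subset B(x_0,r/2)\subset O_2 .$$
The map $H_c(O_1)\to H_c(O_2)$ factors through the cohomology of a ball and is non-zero in degree $n$. So it has rank exactly one. By Lemma 5 and (3.4), it is the tensor product of the identity of $E$ with another linear map. Hence $E$ is one-dimensional. Let $k$ be its degree.

*Step 4.* Let $p_0\in V$ and $x_0\in R^n$. Take a lens $(\chi_0,\chi_1)$ in the variable $p$, with jets near $(p_0,g(p_0),-x_0)$, and put
$$Y=\{(x,p)\in N\times R^n\mid\chi_0(p)<\tilde f(x)-\langle x,p\rangle\le\chi_1(p)\}.$$
By (3.4),

$$H_c^j([\chi_0,\chi_1]_g)\cong H_c^{j+k}(Y). \tag{3.5}$$

If the lens is concave, the fibres of $Y$ over $x$ are differences of compact convex sets. By (H3), the groups (3.5) vanish for $j>n-k$. Lemma 4(a) shows that $g$ is $(n-k)$-convex.

If instead $\chi_0$ and $\chi_1$ are convex on a ball containing the support of the lens, the fibres are differences of open convex sets. Then the groups (3.5) vanish for $j<n-k$. Lemmas 1 and 4(a) show that $-g$ is $k$-convex. Thus $f^*=-g$ has signature $k$.

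Now suppose that $x_0\notin(\partial f)^{-1}(p_0)$. Let $\omega(x)$ be a cut-off equal to 1 near $x_0$, with support missing $(\partial f)^{-1}(p_0)$. Let $Y'$ be the open subset of $Y$ obtained by replacing $\chi_0$ with $\chi_1-\omega(x)(\chi_1-\chi_0)$.

The fibre of $Y\setminus Y'$ over $x$ is a window of an affine function of $p$ with gradient $-x$. It is empty if $\omega(x)=1$, and otherwise it is null by Lemma 3. The fibre of $Y'$ over $p$ is a window of $f$, for a lens supported in $\operatorname{supp}(\theta\omega)$ whose functions are $C^1$-close to $\ell_0$. Since $p_0\notin\partial f(x)$ on that compact set, this fibre is null as well. So $Y$ is null, and (3.5) gives $-x_0\notin\partial g(p_0)$. We have proved that

$$x\in\partial f^*(p)\quad\text{implies}\quad x\in U\text{ and } p\in\partial f(x). \tag{3.6}$$

*Step 5.* For compact $C\subset U$, the set $\partial f(C)$ is a compact subset of $V$, by Lemma 2. So (3.6) shows that $\partial f^*$ is proper from $V$ to $U$. It also shows that the only possible Legendre value of $f^*$ at $x$ is $f(x)$. Steps 1–4 therefore apply to $f^*$. They give $f^{**}=f$ on all of $U$, the converse of (3.6), and a signature $k'$ for $f$.

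By (W2), $E$ lies in degree $k'$, so $k'=k$. By (W1) and (W3), $m=\dim E=1$. The same argument applies to $f^*$. ∎

The last sentence of Theorem 2 now follows. Each of the $r$ points has a connected neighbourhood on which $\nabla f$ is a diffeomorphism. By Theorem 1, applied to that neighbourhood, the point contributes exactly 1 to $m$.

*Proof of Theorem 3.* Let $\theta_M(x)=\chi(x/M)$, where $\chi$ is a radially non-increasing cut-off equal to 1 near the origin. Let $\ell<\ell'$ be affine functions with the same gradient $p$. The set $\{\ell<f\le\ell'\}$ is the increasing union of the open subsets $[\ell'-(\ell'-\ell)\theta_M,\ \ell']_f$.

For large $M$, these are the windows $W(\ell,\ell')$ formed with $\ell_0=\ell'$ and $\theta=\theta_M$. The inclusions between them induce isomorphisms, because the intervening lenses have no critical jets. By (W1) and (W3), $\{\ell<f\le\ell'\}$ is null if $\ell_{p,g(p)}$ lies strictly below $\ell$ or strictly above $\ell'$. It has cohomology $E$ if $\ell_{p,g(p)}$ lies strictly between them.

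From (H1) and (H2) we conclude that $\{f\le\ell_{p,t}\}$ is null for $t<g(p)$ and has cohomology $E$ for $t\ge g(p)$. Apply this to $-f$, which satisfies condition (a) of Theorem 1 and has signature $n-k$. The set $\{f\ge\langle\cdot,p\rangle-s\}$ is null for $s<f^*(p)$, and for $s\ge f^*(p)$ its $H_c$ is one-dimensional, in degree $n-k$. The theorem follows from (H4). ∎

*Proof of Theorem 4.* Write $u_p=h-\langle\cdot,p\rangle$, and put $Q=0$ in case (a). There are two preliminary assertions.

(i) *Let $x_1$ be a non-degenerate critical point of $u_p$ with value $c$, and let $v$ be a unit eigenvector for $\lambda_1$ at $x_1$. For small $\rho>0$, the points $x_1\pm\rho v$ lie in different components of $\{u_p<c\}$.*

Suppose not. A path joining them in $\{u_p<c\}$ forms a loop with the segment between them. This loop lies in $A=K\cap\{u_p\le c\}$ for some ball $K$. In a small ball $B$ about $x_1$, the set $A$ lies in a double cone which meets the hyperplane $\langle x-x_1,v\rangle=0$ only at $x_1$.

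For small $\tau$, define a map $A\to R/Z$ to be $\frac12+\langle x-x_1,v\rangle/2\tau$ at points of $B$ with $|\langle x-x_1,v\rangle|\le\tau$, and to be $0$ elsewhere. It is continuous and has degree $\pm1$ on the loop. So $H^1(A)\ne0$, contrary to the 1-convexity of $h$. This proves (i).

In case (b), let $P$ be any ball and let $e$ be a unit eigenvector for the negative eigenvalue of $Q$. In case (a), let $P$ be a ball whose closure misses the origin, and choose $e$ with $\langle e,p\rangle\ge\delta>0$ on $P$. Call a component of $\{u_p<t\}$ *main* if it contains $se$ for all large $s$, or $-se$ for all large $s$. There is one main component in case (a), and there are at most two in case (b). Every half-line parallel to $e$ in $\{u_p<t\}$ lies in a main component.

(ii) *For each $t$ and almost every $p\in P$, all components of $\{u_p<t\}$ are main.*

Let $N_p$ be the union of the other components. The pairs $(x,p)$ with $x$ in a main component form an open set, so the condition $x\in N_p$ is Borel in $(x,p)$.

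From any $x$, in one of the directions $\pm e$, the function $Q-\langle\cdot,p\rangle$ decreases by at least $\delta's-C$ over a distance $s$. Here $\delta'>0$ and $C$ do not depend on $x$ or on $p\in P$. By the growth hypothesis, $u_p\le u_p(x)+M(x)$ on that half-line, where $M(x)=o(|x|^{1/2})$ is locally bounded and independent of $p$. Consequently
$$0<t-u_p(x)\le M(x)\qquad\text{for } x\in N_p .$$
For $\sigma>0$, define the continuous function
$$w(x)=\int_P\max\{t-\sigma-u_p(x),0\}\,1_{N_p}(x)\,dp .$$
For fixed $x$, the integrand is at most $M(x)$ and vanishes outside a slab of width $M(x)/|x|$. Hence $w(x)=O(M(x)^2/|x|)$, and $w$ tends to zero at infinity.

Suppose that $w\not\equiv0$. For small $\eta>0$, the function $w+\eta|x|^2$ has a local maximum at a point $\bar x$ with $w(\bar x)>0$. Let $\Sigma$ be the set of $p\in P$ with $\bar x\in N_p$ and $u_p(\bar x)<t-\sigma$. Its measure $|\Sigma|$ is positive. One neighbourhood of $\bar x$ lies in $N_p$ for all $p\in\Sigma$. On that neighbourhood,
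$$w(x)\ge\int_\Sigma(t-\sigma-u_p(x))\,dp=\ell(x)-|\Sigma|\,h(x)$$
with $\ell$ affine, and equality holds at $\bar x$. It follows that $\lambda_1(\bar x)\ge2\eta/|\Sigma|>0$, a contradiction. So $w\equiv0$ for every $\sigma$. Since $N_p$ is open, this proves (ii).

Call $p$ *good* if the conclusion of (ii) holds for all rational $t$. Almost every $p\in P$ is good.

In case (a), a point with non-singular Hessian would yield a ball $P$ of non-zero $p$, for each of which $u_p$ has a non-degenerate critical point. For good $p$, the sets $\{u_p<t\}$ with $t$ rational are connected. This contradicts (i).

In case (b), suppose that two points with non-singular Hessian have the same gradient. They continue to distinct non-degenerate critical points $x_1(p)$, $x_2(p)$ of $u_p$ over a ball $P$. The difference of the critical values $c_1-c_2$ has gradient $x_2-x_1\ne0$. So there is a good $p$ with $c_1\ne c_2$, say $c_1<c_2$. Choose rationals $t_1<c_1<t_2<c_2$, with $t_i$ close to $c_i$.

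By (i), the two sides of $x_1$ lie in different components of $\{u_p<t_1\}$, and these must be the two main ones. They are joined through $x_1$ in $\{u_p<t_2\}$, which is therefore connected. This contradicts (i) at $x_2$. ∎

**4. Examples and counterexamples.** Let $F$ be a bi-Lipschitz homeomorphism of $R^d$, and let $f(x,y)=\langle y,F(x)\rangle$ on $R^{2d}$. In general $f$ is neither differentiable nor convex-concave. It is affine in $y$, so it has signature $d$. If $(\xi,\eta)\in\partial f(x,y)$, then $\eta=F(x)$. Also $|y|\le L|\xi|$, where $L$ is the Lipschitz constant of $F^{-1}$. This follows from the argument along lines in Lemma 2, carried out in the coordinates $(F(x),y)$. Hence $\partial f$ is proper, and Theorem 1 applies with
$$f^*(\xi,\eta)=\langle\xi,F^{-1}(\eta)\rangle .$$
Thus the correspondence contains the inversion of bi-Lipschitz maps.

The condition on multiplicity cannot be omitted, although it is automatic for convex functions on convex sets. On the complex plane, $\operatorname{Re}z^3$ has signature one and a proper gradient. Its multiplicity is two, and it has two Legendre values at almost every point.

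Properness cannot be omitted either. The function $\min\{|x_1|+2|x_2|,\ 2|x_1|+|x_2|\}$ is positively homogeneous, so all its Legendre values are zero. It has a strict local minimum but is not convex. Hence it has no signature.

For $k>0$, $k$-convexity cannot be defined by requiring $\lambda_{k+1}\ge0$ in the viscosity sense, since that condition is preserved by maxima. On $R^3$, the functions $z-2x^2+y^2$ and $-z+x^2-2y^2$ are 1-convex, and their maximum is
$$f=\left|z-\tfrac32(x^2-y^2)\right|-\tfrac12(x^2+y^2).$$
For small $\varepsilon>0$, the part of the unit ball where $f\le-\varepsilon$ misses the $z$-axis and contains a loop around it. So $f$ is not 1-convex.

Finally, $h(x,y)=xy+2x\sin y$ has signature one and differs from $xy$ by $O(|x|)$. The function $y+2\sin y$ takes some values at several points where its derivative is non-zero. These give points $(0,y)$ with non-singular Hessian and the same gradient. The error term in Theorem 4(b) therefore cannot be allowed to grow linearly.
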